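# Local lower bounds and a monotone divide-and-conquer method for Lyapunov and Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods for Lyapunov equations solve the equations attached to the diagonal blocks and then add a correction. This correction is indefinite in general, and the small equations may have no solution even when the given one is stable. We ask how much of the solution of a stable equation $AX+XA^*+GG^*=0$ is guaranteed by a diagonal block together with the directions in which it is coupled to the rest. We show that there is a greatest lower bound, supported in the block, that is valid for all stable completions. The rank of its local residual is at most the rank of the coupling, and these bounds increase along a cluster tree. This leads to a divide-and-conquer method that computes a factor of an approximate solution and makes only positive semidefinite corrections, which solves a problem posed by Kressner, Massei, and Robol. The method assumes nothing about the diagonal blocks and extends to stabilizable and detectable Riccati equations with full-rank coefficients in factored form. For HSS rank $k$, a balanced tree with leaves of size $\Theta(k)$, and $h$ ADI poles, it needs $\mathcal O(k^2h^3n)$ operations in exact arithmetic. Its error does not depend on the tree.

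## 1. Introduction

We consider the Lyapunov equation
$$
AX+XA^*+GG^*=0, \tag{1.1}
$$
where $A,G\in\mathbb C^{n\times n}$ and $A$ is stable, that is, all its eigenvalues have negative real part. The solution $X$ is positive semidefinite. Applications such as balanced truncation work with a factor of $X$, and the standard solvers for dense problems [5] and for low-rank $G$ [10] return one. Our interest is in large $n$, with $G$ possibly of full rank and with the off-diagonal blocks of $A$ and $G$ of low rank.

For such coefficients, Kressner, Massei, and Robol [8] introduced a divide-and-conquer method. They split the coefficients into block diagonal and low-rank parts, solve the block diagonal equation recursively, and obtain a correction from an equation with low-rank right-hand side. The approach has since been extended to quadratic equations [7, 14] and to tensor equations [13]. It has two limitations.

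First, the corrections are indefinite in general. It is posed as an open problem in [8, Secs. 4.2 and 6] to find a divide-and-conquer method that approaches $X$ monotonically from below and works directly with a factor.

Second, a diagonal block of a stable matrix need not be stable, and the recursion can break down. The analyses in [8, 13, 14] exclude this by conditions on the numerical range, while [7] assumes that all subproblems are solvable.

Both limitations lead to the same question: *which part of $X$ is guaranteed by a diagonal block and its coupling directions, whatever the rest of the stable system is?* The answer is not the solution of the Lyapunov equation for the block. In the spirit of Perron's method for the Dirichlet problem, it is the largest *subsolution* supported in the block. We prove that this subsolution exists, that it leaves a semidefinite residual of low rank, and that it is the best possible local bound. If the block acts on the rest of the system, no nonzero semidefinite local bound can depend linearly on the right-hand side.

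We then turn this principle into a finite algorithm for hierarchically semiseparable (HSS) coefficients. The algorithm also applies to the continuous-time algebraic Riccati equation (CARE)
$$
AX+XA^*-XH^*HX+GG^*=0, \tag{1.2}
$$
with $H\in\mathbb C^{n\times n}$ of any rank, provided that $(A,G)$ is stabilizable and $(H,A)$ is detectable. We recall that (1.2) then has a unique Hermitian solution for which $A-XH^*H$ is stable, and that this solution is positive semidefinite [9]. For a balanced tree with small leaves, fixed HSS rank and a fixed number of poles, the cost is $\mathcal O(n)$, compared with $\mathcal O(n\log n)$ in [8]. A change of the coefficients at one node of the tree can then be incorporated in $\mathcal O(\log n)$ operations.

Several of our tools are classical. Maximal and rank-minimizing solutions of linear matrix inequalities are known from singular optimal control [17, 19]. Theorem 2.2 applies this theory to a diagonal block, and the proof of Theorem 2.3 uses an observer [12]. Block diagonal solutions of the *opposite* inequality, which certify stability, are studied in [6]. At the root of the tree, our algorithm returns the known ADI approximation [2, 3, 10, 15]. What is new is its splitting into local subsolutions, computed cluster by cluster. The orthogonal splitting used for this resembles the wavelet construction in [18] and the ULV factorization [4].

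Section 2 studies local lower bounds. Section 3 presents the algorithm, with its error bounds and complexity. Section 4 concludes.

## 2. Local lower bounds

Throughout this section $A$ is stable. We write $\preceq$ for the Loewner order and repeatedly use that, for Hermitian $D$,
$$
AD+DA^*\preceq0\quad\Longrightarrow\quad D\succeq0. \tag{2.1}
$$
For $t\subseteq\{1,\dots,n\}$, let $t^c$ be its complement and $E_t$ the diagonal projector onto the coordinates in $t$. A matrix $Z$ is *supported in $t$* if $Z=E_tZ$.

**Definition 2.1.** A Hermitian matrix $D\in\mathbb C^{n\times n}$ is a *subsolution on $t$* if it is supported in $t$ and
$$
\mathcal R_t(D):=AD+DA^*+GE_tG^*\succeq0 .
$$

By (2.1), every subsolution satisfies $D\preceq X$.

### 2.1. The largest subsolution

Order the indices so that $t$ comes first, and partition $A$ and $G$ accordingly. We call $k:=\operatorname{rank}[A_{21},G_{21}]$ the *coupling rank* of $t$, and we write
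$$
[A_{21},G_{21}]=M\,[V_A^*,V_G^*],
$$
where $M$ has $k$ linearly independent columns. For Hermitian $Y$ of order $|t|$,
$$
\mathcal R_t(Y\oplus0)=(I\oplus M)\,\Lambda(Y)\,(I\oplus M)^*,\qquad
\Lambda(Y):=\begin{bmatrix}A_{11}Y+YA_{11}^*+G_{11}G_{11}^*&YV_A+G_{11}V_G\\ V_A^*Y+V_G^*G_{11}^*&V_G^*V_G\end{bmatrix}.
$$
Hence $Y\oplus0$ is a subsolution if and only if $\Lambda(Y)\succeq0$. This condition involves only $A_{11}$, $G_{11}$, and the row space of $[A_{21},G_{21}]$.

**Theorem 2.2.** *Let $A$ be stable and let $t$ have coupling rank $k$. Then there is a subsolution $X_t=Y_*\oplus0\succeq0$ on $t$ such that $D\preceq X_t$ for every subsolution $D$ on $t$. Moreover, $\operatorname{rank}\mathcal R_t(X_t)\le k$.*

*Proof.* If $A_{11}x=\lambda x$ and $V_A^*x=0$ with $x\neq0$, then $x$, extended by zero, is an eigenvector of $A$. Thus $\operatorname{Re}\lambda<0$, which shows that $(V_A^*,A_{11})$ is detectable.

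For $\epsilon>0$, write $\Lambda(0)+\epsilon I=\left[\begin{smallmatrix}Q&S\\S^*&R\end{smallmatrix}\right]\succ0$ and consider
$$
A_{11}Y+YA_{11}^*+Q-(YV_A+S)R^{-1}(YV_A+S)^*=0 .
$$
This is a CARE with linear coefficient $A_{11}-SR^{-1}V_A^*$, quadratic coefficient $V_AR^{-1}V_A^*$, and constant term $Q-SR^{-1}S^*\succ0$. It is stabilizable and detectable. It therefore has a solution $Y_\epsilon\succeq0$ such that $A_\epsilon:=A_{11}-K_\epsilon V_A^*$ is stable, where $K_\epsilon:=(Y_\epsilon V_A+S)R^{-1}$. The equation can be rewritten as
$$
\Lambda(Y_\epsilon)+\epsilon I=\begin{bmatrix}K_\epsilon\\I\end{bmatrix}R\begin{bmatrix}K_\epsilon\\I\end{bmatrix}^*. \tag{2.2}
$$
The matrix (2.2) is annihilated by $[I,-K_\epsilon]$. Hence every Hermitian $Y$ satisfies
$$
[I,-K_\epsilon]\,\big(\Lambda(Y)+\epsilon I\big)\,[I,-K_\epsilon]^*=A_\epsilon(Y-Y_\epsilon)+(Y-Y_\epsilon)A_\epsilon^* . \tag{2.3}
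$$
By (2.1), $\Lambda(Y)\succeq-\epsilon I$ implies $Y\preceq Y_\epsilon$. This applies to every subsolution, and to $Y_{\epsilon'}$ for $\epsilon'<\epsilon$. So $Y_\epsilon$ decreases, as $\epsilon\downarrow0$, to a limit $Y_*\succeq0$ that dominates all subsolutions. Passing to the limit in (2.2) shows that $\Lambda(Y_*)$ is positive semidefinite and has rank at most $k$. ∎

### 2.2. Optimality

A recursive method sees the diagonal blocks of a cluster and, in the HSS format, the bases of its block row and block column. We therefore call a pair of square matrices $(\widehat A,\widehat G)$, of any order, a *completion* of the cluster $t$ if:

- $\widehat A$ is stable, $\widehat A_{11}=A_{11}$, and $\widehat G_{11}=G_{11}$;
- $[\widehat A_{21},\widehat G_{21}]$ has the same row space as $[A_{21},G_{21}]$;
- $[\widehat A_{12},\widehat G_{12}]$ has the same column space as $[A_{12},G_{12}]$.

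A Hermitian matrix $Y$ is a *local lower bound* if $Y\oplus0\preceq\widehat X$ for the solution $\widehat X$ of the Lyapunov equation of every completion.

**Theorem 2.3.** *In the setting of Theorem 2.2, $Y$ is a local lower bound if and only if $Y\preceq Y_*$.*

*Proof.* The matrix $Y_*\oplus0$ is a subsolution in every completion, which proves sufficiency.

For necessity, we keep the notation of the previous proof and set
$$
\widehat A=\begin{bmatrix}A_{11}&A_{12}&0\\A_{21}&A_{22}&0\\K_\epsilon V_A^*&A_{12}&A_\epsilon\end{bmatrix},\qquad
\widehat G=\begin{bmatrix}G_{11}&G_{12}&0\\G_{21}&G_{22}&0\\K_\epsilon V_G^*&G_{12}&0\end{bmatrix}.
$$
The matrix $\widehat A$ is block triangular with stable diagonal blocks $A$ and $A_\epsilon$, and the two coupling spaces are unchanged. So this is a completion. For $J=[I,0,-I]$ we have
$$
J\widehat A=A_\epsilon J,\qquad J\widehat G=[G_{11}-K_\epsilon V_G^*,\,0,\,0].
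$$
Multiplying the Lyapunov equation by $J$ and $J^*$ shows that $P=J\widehat XJ^*$ satisfies $[I,-K_\epsilon]\Lambda(P)[I,-K_\epsilon]^*=0$. By (2.3) and (2.1), $P\preceq Y_\epsilon$. A local lower bound $Y$ therefore satisfies
$$
Y=J(Y\oplus0)J^*\preceq P\preceq Y_\epsilon,
$$
and we let $\epsilon\downarrow0$. ∎

One might hope to obtain a monotone method by modifying $A_{11}$ suitably and solving a Lyapunov equation for the modified block. The next result rules this out for every modification that uses only local data and does not depend on the right-hand side.

**Corollary 2.4.** *Let $A$ be stable with $A_{21}\ne0$. Let $\Phi$ be a linear map on the Hermitian matrices of order $|t|$. Suppose that, for every $G=G_{11}\oplus0$, the matrix $\Phi(G_{11}G_{11}^*)$ is a positive semidefinite local lower bound. Then $\Phi=0$.*

*Proof.* After a unitary change of coordinates in $t$, we may assume $A_{21}=[0,M]$ with $M$ of full column rank. Partition $A_{11}=(F_{ij})_{i,j=1}^2$ conformally. As in the proof of Theorem 2.2, $(F_{21},F_{11})$ is detectable. Hence
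$$
\Omega=\Big\{g=\begin{bmatrix}Kg_2\\g_2\end{bmatrix}:\ g_2\ne0,\ F_{11}-KF_{21}\text{ stable}\Big\}
$$
is nonempty. It is also open. (If the first block is empty, $\Omega$ consists of all nonzero vectors.)

Let $G_{11}G_{11}^*=gg^*$ with $g\in\Omega$. The trailing diagonal block of $\mathcal R_t(X_t)\succeq0$ vanishes, and hence so does its off-diagonal block $A_{21}Y_*$. Thus $Y_*=Y_1\oplus0$. Multiplying $A_{11}Y_*+Y_*A_{11}^*+gg^*\succeq0$ by $[I,-K]$ and its adjoint gives
$$
(F_{11}-KF_{21})Y_1+Y_1(F_{11}-KF_{21})^*\succeq0 .
$$
By (2.1), $Y_1\preceq0$, and so $Y_*=0$. Theorem 2.3 now yields $\Phi(gg^*)=0$ on $\Omega$. Since $\Phi(gg^*)$ is a polynomial in the real and imaginary parts of $g$, it vanishes for all $g$. The matrices $gg^*$ span the Hermitian matrices, so $\Phi=0$. ∎

### 2.3. Low-rank approximability of the corrections

Fix poles $\mu_1,\dots,\mu_h$ with positive real parts, and set
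$$
\gamma_j=\sqrt{2\operatorname{Re}\mu_j},\qquad r_j(\lambda)=\frac{\lambda+\bar\mu_j}{\lambda-\mu_j},\qquad r=r_1\cdots r_h .
$$
The ADI method rests on the identity
$$
D-r_j(A)Dr_j(A)^*=-\gamma_j^2(\mu_jI-A)^{-1}(AD+DA^*)(\mu_jI-A)^{-*}.
$$
With $\Theta_j=\gamma_j\,r_h(A)\cdots r_{j+1}(A)(\mu_jI-A)^{-1}$, it telescopes to
$$
D-r(A)Dr(A)^*=-\sum_{j=1}^h\Theta_j(AD+DA^*)\Theta_j^* . \tag{2.4}
$$

**Corollary 2.5.** *Let $A$ be stable and let $t$ be the disjoint union of two sets $a,b$ of coupling rank at most $k$. Then $\delta X_t:=X_t-X_a-X_b$ is positive semidefinite and*
$$
\sigma_{2kh+1}(\delta X_t)\le\|r(A)\|_2^2\,\|\delta X_t\|_2 .
$$

*Proof.* The matrix $R:=\mathcal R_t(X_a+X_b)=\mathcal R_a(X_a)+\mathcal R_b(X_b)$ is positive semidefinite of rank at most $2k$. In particular, $X_a+X_b$ is a subsolution on $t$, so $\delta X_t\succeq0$. Moreover,
$$
-(A\,\delta X_t+\delta X_tA^*)=R-\mathcal R_t(X_t)\preceq R .
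$$
By (2.4), $\delta X_t\preceq r(A)\,\delta X_t\,r(A)^*+\sum_j\Theta_jR\Theta_j^*$. The sum has rank at most $2kh$, and Weyl's inequality completes the proof. ∎

For $t=\{1,\dots,n\}$ we have $X_t=X$. Along any binary cluster tree, the optimal local bounds thus increase to $X$, and the singular value decay of every correction is governed by $A$ alone. For example, if $A$ is Hermitian with spectrum in $[-\beta,-\alpha]$, Zolotarev's poles give [1]
$$
\|r(A)\|_2^2\le4\exp\big(-\pi^2h/\log(4\beta/\alpha)\big).
$$

**Example 2.6.** Let $G=I$, $t=\{1,2\}$, and
$$
A=\begin{bmatrix}0&1&0\\-1&0&1\\0&-1&-1\end{bmatrix}.
$$
The characteristic polynomial is $\lambda^3+\lambda^2+2\lambda+1$, so $A$ is stable. The equation $A_{11}Y+YA_{11}^*+I=0$ has no solution, as one sees by taking the trace. The splitting of [8] therefore breaks down. The subsolutions on $t$ are $\operatorname{diag}(y,0,0)$ with $|y|\le1$. Hence $X_t=\operatorname{diag}(1,0,0)$, with the rank-one residual $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]\oplus0$.

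## 3. A monotone divide-and-conquer approach

Computing $X_t$ exactly amounts to solving a singular Riccati equation. We now construct nested subsolutions that require only null spaces and QR decompositions.

We treat (1.2) directly, and assume throughout this section that $(A,G)$ is stabilizable and $(H,A)$ is detectable. For $H=0$, this means exactly that $A$ is stable. From now on, $X$ denotes the stabilizing solution of (1.2).

### 3.1. HSS representation

Consider a binary cluster tree on $\{1,\dots,n\}$. For index sets $a,b$, put
$$
\Sigma_{ab}=\begin{bmatrix}A(a,b)&G(a,b)\\H(a,b)&0\end{bmatrix}.
$$
We assume that a joint HSS representation of rank $k$ is given [8, 20]. That is, for every node $t$ with children $a,b$,
$$
\Sigma_{ab}=U_aS_{ab}V_b^*,\quad \Sigma_{ba}=U_bS_{ba}V_a^*,\quad
U_t=\begin{bmatrix}U_a\widehat U_a\\U_b\widehat U_b\end{bmatrix},\quad
V_t=\begin{bmatrix}V_a\widehat V_a\\V_b\widehat V_b\end{bmatrix}, \tag{3.1}
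$$
where the rows of $U_t,V_t$ are displayed child by child. All $U_t,V_t$ have at most $k$ columns, and at the root they have none. It follows from (3.1) that $\Sigma_{t^ct}$ is a left multiple of $V_t^*$.

One may take for $k$ the sum of the HSS ranks of $A$, $G$, and $H$. In particular, banded coefficients are included.

### 3.2. Subsolutions from invariant subspaces

Let $\gamma=(\gamma_1,\dots,\gamma_h)^T$. Let $T\in\mathbb C^{h\times h}$ be upper triangular with $T_{jj}=\mu_j$ and $T_{ij}=\gamma_i\gamma_j$ for $i<j$, so that
$$
T+T^*=\gamma\gamma^* .
$$
We define
$$
\mathcal M=\{(Z,W)\in\mathbb C^{n\times h}\times\mathbb C^{n\times h}:\ ZT=AZ+GW\},\qquad
\|(Z,W)\|^2=\|W\|_F^2+\|HZ\|_F^2 .
$$
This is a norm on $\mathcal M$. Indeed, if it vanishes, the range of $Z$ is an $A$-invariant subspace of $\ker H$ on which all eigenvalues of $A$ are among the $\mu_j$. Detectability then forces $Z=0$.

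For a subspace $\mathcal S\subseteq\mathcal M$ with orthonormal basis $(Z_i,W_i)$, set
$$
X[\mathcal S]=\sum_i(Z_i\gamma)(Z_i\gamma)^* .
$$
This matrix does not depend on the basis, and it is additive over orthogonal sums. The following lemma is a version for subspaces of the residual formula of Riccati ADI [2, 3].

**Lemma 3.1.** *Suppose that $\mathcal S\subseteq\mathcal M$ is invariant under $(Z,W)\mapsto(ZT,WT)$, and that its elements are supported in $t$. Then $D=X[\mathcal S]$ satisfies*
$$
AD+DA^*-DH^*HD+GE_tG^*\succeq0\qquad\text{and}\qquad D\preceq X .
$$

*Proof.* Let $\widehat T$ represent the map in the basis $(Z_i,W_i)$. Let $\widehat Z$ and $\widehat W$ have the columns $Z_i\gamma$ and $W_i\gamma$. The definition of $\mathcal M$ gives $\widehat Z\widehat T=A\widehat Z+G\widehat W$. Since $\widehat T_{ij}=\operatorname{tr}\big((W_i^*W_j+Z_i^*H^*HZ_j)T\big)$ and $T+T^*=\gamma\gamma^*$, we also have
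$$
\widehat T+\widehat T^*=\widehat W^*\widehat W+\widehat Z^*H^*H\widehat Z .
$$
With $D=\widehat Z\widehat Z^*$ and $\widehat W=E_t\widehat W$, these two relations yield
$$
AD+DA^*-DH^*HD+GE_tG^*=(GE_t-\widehat Z\widehat W^*)(GE_t-\widehat Z\widehat W^*)^* .
$$
This proves the first claim, and shows that the residual of $D$ in (1.2) is positive semidefinite. With $\Delta=X-D$ and $A_X=A-XH^*H$, that residual equals $-A_X\Delta-\Delta A_X^*-\Delta H^*H\Delta$. As $A_X$ is stable, (2.1) gives $\Delta\succeq0$. ∎

### 3.3. The algorithm

For a node $t$, let $\mathcal N_t$ be the space of quadruples $\zeta=(Z,W,Y,F)$, with $Z,W,Y\in\mathbb C^{|t|\times h}$, that satisfy
$$
\begin{bmatrix}ZT\\Y\end{bmatrix}=\Sigma_{tt}\begin{bmatrix}Z\\W\end{bmatrix}+U_tF . \tag{3.2}
$$
We equip it with the semidefinite inner product induced by $\|W\|_F^2+\|Y\|_F^2$. The *boundary data* of $\zeta$ are the incoming part $F$ and the outgoing part $O=V_t^*\left[\begin{smallmatrix}Z\\W\end{smallmatrix}\right]$. Together they have at most $2kh$ entries.

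Let $\mathcal M_t\subseteq\mathcal N_t$ consist of the elements with $F=0$ and $O=0$. After extension by zero rows, such an element satisfies $(Z,W)\in\mathcal M$ and $Y=HZ$. In this way $\mathcal M_t$ is isometric to a subspace of $\mathcal M$ that satisfies the hypotheses of Lemma 3.1. We define
$$
\widetilde X_t=X[\mathcal M_t].
$$
At the root $\mathcal M_t=\mathcal M$, and we write $\widetilde X=X[\mathcal M]$.

The inner product is definite on $\mathcal M_t$. Hence $\mathcal N_t=\mathcal M_t\oplus\mathcal P_t$, where $\mathcal P_t$ is the orthogonal complement. An element of $\mathcal P_t$ is determined by its boundary data, so $\dim\mathcal P_t\le2kh$. This small space is all that the parent of $t$ needs.

Now let $t$ have children $a,b$. By (3.1), the elements of $\mathcal N_t$ correspond bijectively to the triples $(\zeta_a,\zeta_b,F)$ with $\zeta_a\in\mathcal N_a$, $\zeta_b\in\mathcal N_b$, and
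$$
F_a=S_{ab}O_b+\widehat U_aF,\qquad F_b=S_{ba}O_a+\widehat U_bF . \tag{3.3}
$$
The outgoing part of such a triple is
$$
O=\widehat V_a^*O_a+\widehat V_b^*O_b . \tag{3.4}
$$
Let $\mathcal Q_t$ be the space of triples with $\zeta_a\in\mathcal P_a$ and $\zeta_b\in\mathcal P_b$, and let $\mathcal D_t=\mathcal Q_t\cap\mathcal M_t$. For a leaf, we set $\mathcal Q_t=\mathcal N_t$ and $\mathcal D_t=\mathcal M_t$.

**Lemma 3.2.** *If $t$ has children $a,b$, then $\mathcal M_t=\mathcal M_a\oplus\mathcal M_b\oplus\mathcal D_t$ is an orthogonal sum and $\dim\mathcal D_t\le2kh$. Moreover, $\mathcal P_t$ is the orthogonal complement of $\mathcal D_t$ in $\mathcal Q_t$.*

*Proof.* Equations (3.3) and (3.4) involve only boundary data. They therefore leave the components of $\zeta_a$ and $\zeta_b$ in $\mathcal M_a$ and $\mathcal M_b$ free. The inner product on $\mathcal N_t$ is the sum of those on $\mathcal N_a$ and $\mathcal N_b$. Hence $\mathcal N_t=\mathcal M_a\oplus\mathcal M_b\oplus\mathcal Q_t$ is an orthogonal sum, and its first two terms lie in $\mathcal M_t$. This gives the statements on $\mathcal M_t$ and $\mathcal P_t$.

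On $\mathcal D_t$ we have $F=0$. By (3.3), $(O_a,O_b)$ then determines $F_a,F_b$, and hence $\zeta_a,\zeta_b$. Thus $\dim\mathcal D_t\le2kh$. ∎

We represent a basis $\zeta_1,\zeta_2,\dots$ of a subspace of $\mathcal N_t$ by three matrices:

- $\mathsf B$, whose columns are the vectorized boundary data;
- $\mathsf E$, for which $\mathsf E^*\mathsf E$ is the Gram matrix;
- $\mathsf Z$, whose columns are the vectors $Z_i\gamma$.

---

**Algorithm 1.** Monotone divide-and-conquer method for (1.2).

**procedure** Monotone_D&C($t$)

1. If $t$ is a leaf, compute a basis of the solutions of (3.2), form $\mathsf B,\mathsf E,\mathsf Z$, and go to line 5.
2. Obtain $(\mathsf B_a,\mathsf E_a,\mathsf Z_a)$ and $(\mathsf B_b,\mathsf E_b,\mathsf Z_b)$ by calling the procedure for the children $a,b$.
3. Using $\mathsf B_a,\mathsf B_b$, write (3.3) as a linear system for the coordinates of $\zeta_a$, $\zeta_b$, and $F$. Compute a basis of its solutions, with block rows $N_a,N_b,N_F$.
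4. Set $\mathsf E=\left[\begin{smallmatrix}\mathsf E_aN_a\\\mathsf E_bN_b\end{smallmatrix}\right]$ and $\mathsf Z=\left[\begin{smallmatrix}\mathsf Z_aN_a\\\mathsf Z_bN_b\end{smallmatrix}\right]$. Form $\mathsf B$ from $N_F$ and (3.4).
5. Compute a unitary matrix $[Q_1,Q_2]$ such that $Q_1$ spans $\ker\mathsf B$.
6. Compute the triangular factor $\left[\begin{smallmatrix}R_{11}&R_{12}\\0&R_{22}\end{smallmatrix}\right]$ of a reduced QR decomposition of $\mathsf E[Q_1,Q_2]$.
7. Store $L_t=\mathsf ZQ_1R_{11}^{-1}$.
8. Return $\mathsf B_t=\mathsf BQ_2$, $\ \mathsf E_t=R_{22}$, $\ \mathsf Z_t=\mathsf Z(Q_2-Q_1R_{11}^{-1}R_{12})$.

---

In the following, $L_t$ is extended by zero rows outside $t$.

**Theorem 3.3.** *Let $(A,G)$ be stabilizable and $(H,A)$ detectable. Then Algorithm 1 does not break down, for any poles with positive real parts. At a leaf, $\widetilde X_t=L_tL_t^*$. At a node $t$ with children $a,b$,*
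$$
\widetilde X_t=\widetilde X_a+\widetilde X_b+L_tL_t^*\preceq X ,
$$
*and $L_t$ has at most $2kh$ columns. In particular, $\widetilde X=LL^*$ for the matrix $L$ that concatenates all $L_t$.*

*Proof.* We show by induction that the returned matrices represent a basis of $\mathcal P_t$. On entering line 5, $(\mathsf B,\mathsf E,\mathsf Z)$ represents a basis of $\mathcal Q_t$. The columns of $Q_1$ are the coordinates of a basis of $\mathcal D_t$. The inner product is definite on $\mathcal D_t\subseteq\mathcal M_t$, so $R_{11}$ is invertible.

The columns of $Q_1R_{11}^{-1}$ then give an orthonormal basis of $\mathcal D_t$, whence $L_tL_t^*=X[\mathcal D_t]$. The columns of $Q_2-Q_1R_{11}^{-1}R_{12}$ give a basis of the orthogonal complement of $\mathcal D_t$ in $\mathcal Q_t$, with Gram matrix $R_{22}^*R_{22}$ and boundary data $\mathsf BQ_2$. All claims now follow from Lemmas 3.1 and 3.2. ∎

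As in low-rank ADI, the factor $L$ is rectangular and not triangular.

### 3.4. A priori error bounds

The matrix $\widetilde X=X[\mathcal M]$ does not depend on the tree, so no error accumulates over the levels. The next bound is standard for $H=0$, and bounds of the same form are known for doubling algorithms [11]. We include a proof in the present notation.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, let $A_X=A-XH^*H$, and let $\Xi\succeq0$ be the stabilizing solution of $A^*\Xi+\Xi A-\Xi GG^*\Xi+H^*H=0$. Then*
$$
0\preceq X-\widetilde X\preceq r(A_X)\,(X+X\Xi X)\,r(A_X)^* .
$$
*If $H=0$, then $X-\widetilde X=r(A)Xr(A)^*$.*

*Proof.* First let $H=0$. Denote the columns of $Z,W$ by $z_j,w_j$, and put $x_j=\sum_{i\le j}\gamma_iz_i$. The equation $ZT=AZ+GW$ is equivalent to
$$
z_j=(\mu_jI-A)^{-1}(Gw_j-\gamma_jx_{j-1}),\qquad x_j=x_{j-1}+\gamma_jz_j,\qquad x_0=0 . \tag{3.5}
$$
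Thus $W$ is arbitrary, and $x_j=r_j(A)x_{j-1}+\gamma_j(\mu_jI-A)^{-1}Gw_j$. It follows that $Z\gamma=\sum_j\Theta_jGw_j$, and so $\widetilde X=\sum_j\Theta_jGG^*\Theta_j^*$. The claim is now (2.4) with $D=X$.

We reduce the general case to this one. Set $C=GG^*$, $A_\Xi=A-C\Xi$, and $N=I+X\Xi$. Using $A_XX=-XA^*-C$ and the equation for $\Xi$, we obtain
$$
NA_\Xi=A_X-(C+XA^*)\Xi=A_XN .
$$
The Hermitian matrix $P=N^{-1}X$ satisfies
$$
\begin{aligned}
N(A_\Xi P+PA_\Xi^*+C)N^*&=-(XA^*+C)N^*-N(AX+C)+NCN^*\\
&=-XA^*-AX-C-X(A^*\Xi+\Xi A-\Xi C\Xi)X=0 .
\end{aligned}
$$
So $P$ solves the stable Lyapunov equation with coefficients $A_\Xi,G$.

The map $(Z,W)\mapsto(Z,W+G^*\Xi Z)$ is a bijection from $\mathcal M$ onto the corresponding space for that Lyapunov equation. Substituting $GW=ZT-AZ$ in the cross term gives
$$
\|W+G^*\Xi Z\|_F^2=\|W\|_F^2+\|HZ\|_F^2+(Z\gamma)^*\Xi(Z\gamma).
$$
Write $\widetilde X=\widehat Z\widehat Z^*$ as in Lemma 3.1. The approximation of $P$ is then
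$$
\widetilde P=\widehat Z(I+\widehat Z^*\Xi\widehat Z)^{-1}\widehat Z^*=\widetilde X(I+\Xi\widetilde X)^{-1}.
$$
With $\Delta=X-\widetilde X\succeq0$, we have $N(P-\widetilde P)=\Delta(I+\Xi\widetilde X)^{-1}$. Therefore
$$
\Delta\preceq\Delta+\Delta(I+\Xi\widetilde X)^{-1}\Xi\Delta=N(P-\widetilde P)N^* .
$$
By the first part, the right-hand side equals $Nr(A_\Xi)Pr(A_\Xi)^*N^*=r(A_X)NPN^*r(A_X)^*$. Finally, $NPN^*=X+X\Xi X$. ∎

Since $A_X$ is stable, repeating any fixed set of poles cyclically makes the error decay geometrically.

We now return to the question of Section 2. For Lyapunov equations with an invertible block diagonal $G$, the intermediate results of Algorithm 1 converge to the optimal local bounds. The convergence holds in a relative sense, at a rate that is the same for all clusters.

**Theorem 3.5.** *Let $H=0$, let $A$ be stable, and let $G$ be invertible and block diagonal with respect to the leaves. Assume that (3.1) is minimal in the sense that $\ker V_t^*=\ker\Sigma_{t^ct}$ for all $t$. Choose all poles equal to $\mu=\|A\|_2$, and put $\kappa=2\|A\|_2\|X\|_2\|G^{-1}\|_2^2$. Then, for every node $t$,*
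$$
\big(1-(1-\kappa^{-1})^h\big)X_t\preceq\widetilde X_t\preceq X_t .
$$

*Proof.* Equation (1.1) implies $\kappa\ge1$. By Lemma 3.1, $\widetilde X_t$ is a subsolution on $t$, which gives the upper bound.

By minimality, $\mathcal M_t$ is the kernel of the map $(Z,W)\mapsto ZT-AZ-GW$ on the pairs supported in $t$. Fix $x\in\mathbb C^n$, and let $(Z_0,W_0)\in\mathcal M_t$ represent the functional $(Z,W)\mapsto x^*Z\gamma$ on $\mathcal M_t$. Then $x^*\widetilde X_tx=\|W_0\|_F^2$. Moreover, there is a multiplier $P\in\mathbb C^{n\times h}$ such that
$$
x^*Z\gamma-\operatorname{tr}(W_0^*W)=\operatorname{tr}\big(P^*(ZT-AZ-GW)\big)
$$
for all pairs supported in $t$. Denote the columns of $P$ and $W_0$ by $p_j$ and $w_j$, and set $u_j=x-\sum_{i>j}\gamma_ip_i$. Comparing coefficients gives
$$
w_j=E_tG^*p_j,\qquad E_t(\mu I-A^*)p_j=\gamma_jE_tu_j . \tag{3.6}
$$

We bound $\|w_j\|_2^2$ from below in two ways, in terms of $v_j=u_j^*X_tu_j$. First, from $u_{j-1}=u_j-\gamma_jp_j$, (3.6), and $\mathcal R_t(X_t)\succeq0$,
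$$
v_j-v_{j-1}=2\gamma_j\operatorname{Re}(p_j^*X_tu_j)-2\mu\,p_j^*X_tp_j=-p_j^*(AX_t+X_tA^*)p_j\le\|w_j\|_2^2 . \tag{3.7}
$$
Second, $G$ commutes with $E_t$, so the diagonal block of $\mathcal R_t(X_t)\succeq0$ on $t^c$ vanishes. Hence $(I-E_t)AX_t=0$, which implies $X_t^{1/2}A^*=X_t^{1/2}A^*E_t$. Together with (3.6) and $w_j=G^*E_tp_j$, this gives
$$
v_j=\frac1{2\mu}\big\|X_t^{1/2}(\mu I-A^*)E_tp_j\big\|_2^2\le2\mu\|X\|_2\|E_tp_j\|_2^2\le\kappa\|w_j\|_2^2 . \tag{3.8}
$$

Let $\theta_j=1-(1-\kappa^{-1})^j$. We claim that $\sum_{i\le j}\|w_i\|_2^2\ge\theta_jv_j$. This is trivial for $j=0$. For the induction step, a convex combination of (3.7) and (3.8) yields
$$
\sum_{i\le j}\|w_i\|_2^2\ge\theta_{j-1}v_{j-1}+\theta_{j-1}(v_j-v_{j-1})+(1-\theta_{j-1})\kappa^{-1}v_j=\theta_jv_j .
$$
For $j=h$, the claim reads $x^*\widetilde X_tx\ge\theta_h\,x^*X_tx$. ∎

### 3.5. Complexity and local updates

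We count operations in exact arithmetic.

**Theorem 3.6.** *In the setting of Theorem 3.3, let the tree be perfectly balanced with leaves of size $\Theta(k)$.*

*(a) Algorithm 1 computes a nested representation of $L$ in $\mathcal O(k^2h^3n)$ operations. Storing it, and multiplying a vector by $L$ or $L^*$, each cost $\mathcal O(kh^2n)$.*

*(b) Suppose that one leaf block $\Sigma_{tt}$ or one matrix $S_{ab}$ is changed, that stabilizability and detectability are preserved, and that the poles are kept. Then $L$ and $\operatorname{tr}\widetilde X$ can be updated in $\mathcal O(k^3h^3\log n)$ operations.*

*(c) Let $H=0$ and $kh\le n$, and stop the recursion at clusters $t$ of size $s=\Theta(kh)$. If no pole is an eigenvalue of one of these blocks $A(t,t)$, the costs in (a) can be reduced to $\mathcal O(k^2h^2n)$ and $\mathcal O(khn)$.*

*Proof.* (a) At an inner node, $L_t$ and $\mathsf Z_t$ are products of $\mathsf Z_a\oplus\mathsf Z_b$ with matrices that have $\mathcal O(kh)$ rows and columns. We store only these small factors. All other matrices in Algorithm 1, including those at the leaves, also have $\mathcal O(kh)$ rows and columns. Each of the $\mathcal O(n/k)$ nodes thus requires $\mathcal O(k^3h^3)$ operations and $\mathcal O(k^2h^2)$ memory. A product with $L$ or $L^*$ takes one sweep through the tree and uses each stored matrix once.

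(b) Only one node and its ancestors need to be recomputed. The small matrices $\mathsf Z_t^*\mathsf Z_t$ can be carried along at the same cost. They give $\|L_t\|_F^2$, and $\operatorname{tr}\widetilde X_t=\operatorname{tr}\widetilde X_a+\operatorname{tr}\widetilde X_b+\|L_t\|_F^2$.

(c) There are now $\mathcal O(n/s)$ nodes, so it suffices to treat a cluster of size $s$ in $\mathcal O(s^3)$ operations. Since $H=0$, we may set the rows of $U_t$ that belong to $Y$ to zero. Then $(W,F)$ are free coordinates on $\mathcal N_t$, the seminorm is $\|W\|_F$, and
$$
\begin{bmatrix}Z\gamma\\\operatorname{vec}O\end{bmatrix}=\Psi_W\operatorname{vec}W+\Psi_F\operatorname{vec}F
$$
for matrices $\Psi_W,\Psi_F$ with $\mathcal O(s)$ rows.

This map is evaluated by the recurrence (3.5) for the block, with the $j$th column of $U_tF$ added to the source. Step $j$ acts on $\mathcal O(s)$ numbers: $x_{j-1}$, the first $j-1$ columns of $O$, and the $j$th columns of $W$ and $F$. It costs $\mathcal O(ks)$ operations, after a ULV factorization of the HSS matrix $\mu_jI-A(t,t)$ that costs $\mathcal O(k^2s)$ [4, 20].

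We obtain $\Psi_F$ by running the recurrence for at most $kh$ inputs. We obtain $\Psi_W\Psi_W^*$ by applying step $j$, from the left and from the right, to the direct sum of the previous Gram matrix and the identity matrix belonging to $w_j$. Both computations take $\mathcal O(khs^2)=\mathcal O(s^3)$ operations.

A factor of $\Psi_W\Psi_W^*$ with full column rank represents $\Psi_W$ in an orthonormal basis of $(\ker\Psi_W)^\perp$. The elements with $F=0$ and $\operatorname{vec}W\in\ker\Psi_W$ lie in $\mathcal M_t$, have $Z\gamma=0$, and are orthogonal to the remaining ones. They affect neither $\widetilde X_t$ nor $\mathcal P_t$ and can be omitted. Line 5 is therefore entered with a basis of $\mathcal O(s)$ elements. ∎

Recomputing along a single path, as in (b), is familiar from hierarchical factorizations for linear systems [16]. Here it makes local low-rank updates of a matrix equation cheaper than writing down one dense vector, for fixed $k,h$ and large $n$. The updated $\widetilde X$ is the same as the one computed from scratch, so approximation errors do not build up over a sequence of updates.

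## 4. Concluding remarks

A cluster of a stable Lyapunov equation determines a greatest local lower bound for the solution, even when its own Lyapunov equation is unsolvable. The bound is the largest subsolution supported in the cluster. Working with subsolutions gives a divide-and-conquer method for HSS coefficients that is monotone, produces a factor, and cannot break down in exact arithmetic. The same holds for stabilizable and detectable Riccati equations.

We have not analyzed rounding errors, in particular the rank decisions in lines 1, 3, and 5 of Algorithm 1, and we report no numerical experiments. The required number of poles depends on the spectral properties of the global problem and can be large for weakly damped systems. Finally, the optimality results concern Lyapunov equations only, and convergence of the intermediate matrices to the optimal bounds has been shown only under the assumptions of Theorem 3.5.

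## References

[1] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).

[2] P. Benner, Z. Bujanović, P. Kürschner, and J. Saak, *RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations*, Numer. Math., 138 (2018).

[3] C. Bertram and H. Faßbender, *Riccati ADI: Existence, uniqueness and new iterative methods*, arXiv:2004.11212.

[4] S. Chandrasekaran, M. Gu, and T. Pals, *A fast ULV decomposition solver for hierarchically semiseparable representations*, SIAM J. Matrix Anal. Appl., 28 (2006).

[5] S. J. Hammarling, *Numerical solution of the stable, non-negative definite Lyapunov equation*, IMA J. Numer. Anal., 2 (1982).

[6] A. Jokić and I. Nakić, *On structured Lyapunov functions and dissipativity in interconnected LTI systems*, arXiv:1905.05854.

[7] D. Kressner, P. Kürschner, and S. Massei, *Low-rank updates and divide-and-conquer methods for quadratic matrix equations*, arXiv:1903.02343.

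[8] D. Kressner, S. Massei, and L. Robol, *Low-rank updates and a divide-and-conquer method for linear matrix equations*, SIAM J. Sci. Comput., 41 (2019), pp. A848–A876; arXiv:1712.04349.

[9] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[10] J.-R. Li and J. White, *Low rank solution of Lyapunov equations*, SIAM J. Matrix Anal. Appl., 24 (2002).

[11] W.-W. Lin and S.-F. Xu, *Convergence analysis of structure-preserving doubling algorithms for Riccati-type matrix equations*, SIAM J. Matrix Anal. Appl., 28 (2006).

[12] D. G. Luenberger, *An introduction to observers*, IEEE Trans. Automat. Control, 16 (1971).

[13] S. Massei and L. Robol, *A nested divide-and-conquer method for tensor Sylvester equations with positive definite hierarchically semiseparable coefficients*, arXiv:2301.06781.

[14] S. Massei and L. Saluzzi, *On the data-sparsity of the solution of Riccati equations with applications to feedback control*, arXiv:2408.16569.

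[15] A. Massoudi, M. R. Opmeer, and T. Reis, *Analysis of an iteration method for the algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 37 (2016).

[16] V. Minden, A. Damle, K. L. Ho, and L. Ying, *A technique for updating hierarchical skeletonization-based factorizations of integral operators*, Multiscale Model. Simul., 14 (2016).

[17] J. M. Schumacher, *The role of the dissipation matrix in singular optimal control*, Systems Control Lett., 2 (1983).

[18] J. Tausch and J. White, *Multiscale bases for the sparse representation of boundary integral operators on complex geometry*, SIAM J. Sci. Comput., 24 (2003).

[19] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971).

[20] J. Xia, S. Chandrasekaran, M. Gu, and X. S. Li, *Fast algorithms for hierarchically semiseparable matrices*, Numer. Linear Algebra Appl., 17 (2010).
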